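# The Optimal Error Term in the Kernel Approximation of Neural Tangent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ridge regression and minimum-norm interpolation in the neural tangent (NT) model of a two-layer network, with $N$ neurons and $n$ samples from the $d$-dimensional sphere. Montanari and Zhong proved that, for $Nd\gg n$, the test error differs from that of the infinite-width kernel by at most $\sqrt{n/(Nd)}$, up to logarithms. They left the optimal error term open. We prove that, for $d^\ell\lesssim n\le d^{\ell+1}$, the difference is at most of order
$$\frac{n}{Nd}+\frac1{\sqrt N}\Big(\frac{d^\ell}{n}+\frac{n}{d^{\ell+1}}\Big),$$
with no logarithmic factor. We also give a matching worst-case lower bound in the regime of their theorem. The first term is a systematic loss, whose constant we compute. The second is a centered fluctuation caused by the initialization.

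## 1 Introduction

Wide neural networks are commonly analyzed through the kernel method that arises at infinite width. Whether this is justified at a given width depends on the accuracy required. If the kernel method has a small test error, then an approximation error that merely tends to zero can still dominate it. This leads to three questions.

- **Q1.** What is the order of the difference between the test errors at finite and infinite width?
- **Q2.** Does finite width increase the error systematically, or only perturb it at random?
- **Q3.** How many neurons are needed to match the kernel method up to a factor $1+o(1)$?

We work in the model of Montanari and Zhong [MZ22]. The covariates $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S^{d-1}(\sqrt d)$, and $y_i=f_*(x_i)+\varepsilon_i$. The noise is i.i.d., centered, independent of the covariates, and has variance $\sigma_\varepsilon^2$. The target and the noise law may depend on $d$, subject only to $\tau^2:=\|f_*\|_{L^2}^2+\sigma_\varepsilon^2<\infty$. For independent weights $w_1,\dots,w_N$, uniform on $\mathbb S^{d-1}(1)$, define
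$$\phi_x(w)=\sigma'(\langle w,x\rangle)\frac{x}{\sqrt d},\qquad K_N(x,x')=\frac1N\sum_{k=1}^N\langle\phi_x(w_k),\phi_{x'}(w_k)\rangle,\qquad K=\mathbb E_wK_N .$$
Let $R_{\rm NT}$ and $R_{\rm KRR}$ be the test errors of ridge regression with the kernels $K_N$ and $K$. The main theorem of [MZ22] gives
$$R_{\rm NT}-R_{\rm KRR}=O_{\mathbb P}\Big(\tau^2\sqrt{\frac{n(\log Nd)^C}{Nd}}\Big).\tag{1}$$
It assumes $Nd\ge n(\log Nd)^C$ and $d^\ell(\log d)^C\le n\le d^{\ell+1}/(\log d)^C$, with the lower bound relaxed to $n\ge c_0d$ for $\ell=1$. Put
$$\delta_-=\frac{d^\ell}{n},\qquad\delta_+=\frac{n}{d^{\ell+1}},\qquad\delta=\delta_-+\delta_+ .$$
Our results are the following.

**Optimal error term.** For $c_0d^\ell\le n\le d^{\ell+1}$, including the critical scalings excluded in [MZ22],
$$R_{\rm NT}-R_{\rm KRR}=O_{\mathbb P}\Big(\tau^2\Big(\frac n{Nd}+\frac{\delta}{\sqrt N}\Big)\Big).\tag{2}$$
In the regime of (1), this rate cannot be improved. For instance, when $n=d^{3/2}$ and $N=d^2$, it is $d^{-3/2}$, while (1) gives $d^{-3/4}$ up to logarithms.

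**Systematic and random effects.** When $\delta\to0$, the first term in (2) has an explicit nonnegative coefficient. The second term is a centered average over the neurons, with an explicit conditional variance and a Gaussian approximation.

**Required width.** For noisy polynomial targets of degree $\ell$, generic activations and $\delta\to0$, we have $R_{\rm NT}/R_{\rm KRR}\to1$ if and only if $Nd\gg\min(n^2/d^\ell,\,d^{\ell+1})$.

Section 2 states these results, and Section 3 compares them with earlier work. Section 4 collects background, and Section 5 describes the infinite-width estimator. The two theorems are proved in Sections 6 and 7. Two lemmas and the corollary are proved in the appendices.

## 2 Main results

### 2.1 Notations

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert and operator norms. For a Hilbert-valued function of $w$, we set $\|F\|_p=(\mathbb E_w\|F(w)\|^p)^{1/p}$. The matrix $X$ has rows $x_i^\top$, and $g(X)=(g(x_i))_{i\le n}$. The coordinates of a vector $x$ are $x^{(j)}$.

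Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. For vectors and operators, $O$ and $O_{\mathbb P}$ refer to the norm. The constants $c,C>0$ do not depend on $d$ and may change between lines.

### 2.2 Definitions and assumptions

Fix an integer $\ell\ge1$, a constant $c_0>0$ and a ridge parameter $\lambda\ge0$. Let $\mu_k$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis, and let $v=\sum_{k\ge\ell}\mu_k^2$.

**Assumption 1.** We have $c_0d^\ell\le n\le d^{\ell+1}$ and $Nd\ge n(\log d)^{C_0}$, for a sufficiently large constant $C_0$.

**Assumption 2.** We have $|\sigma'(t)|\le C(1+|t|)^C$ and $v>0$. Moreover, either $\delta_+\to0$ or $\sum_{k>\ell}\mu_k^2>0$.

Both assumptions follow from those of [MZ22]. No upper bound on $N$ is imposed.

Let $\mathbf K$ and $\mathbf K_N$ be the kernel matrices of the sample. Set $G=(\mathbf K+\lambda I)^{-1}$, $\alpha=Gy$ and $\alpha_N=(\mathbf K_N+\lambda I)^{-1}y$. We will see that these inverses exist with high probability, also for $\lambda=0$. The estimators and their test errors are
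$$\hat f=\sum_i\alpha_iK(x_i,\cdot),\quad\hat f_N=\sum_i\alpha_{N,i}K_N(x_i,\cdot),\quad R_{\rm KRR}=\|f_*-\hat f\|^2,\quad R_{\rm NT}=\|f_*-\hat f_N\|^2 .$$

Let $T$ be the integral operator of $K$. It acts as a scalar $t_k$ on the space $V_k$ of spherical harmonics of degree $k$. Define $\mathcal L=\{k\le\ell:\liminf_d d^\ell t_k>0\}$. Let $P$ be the projection onto $\bigoplus_{k\in\mathcal L}V_k$, let $D$ be its rank, and put $P^\perp=I-P$. If $\mu_0,\dots,\mu_\ell\neq0$, then $P$ projects onto all polynomials of degree at most $\ell$. We write
$$f_>=P^\perp f_*,\qquad z_i=f_>(x_i)+\varepsilon_i .$$

### 2.3 Test error

Let $r=f_*-\hat f$ and $\beta=G\,(Tr)(X)$. The influence of one neuron on the test error is described by
$$\xi(w)=\langle u(w),b(w)\rangle,\qquad u=\sum_i\alpha_i\phi_{x_i},\qquad b=\mathbb E_x[r(x)\phi_x]-\sum_i\beta_i\phi_{x_i}.$$
Set $s^2=\mathrm{Var}_w\,\xi(w)$ and $Z=-(s\sqrt N)^{-1}\sum_k(\xi(w_k)-\mathbb E_w\xi)$, with $Z=0$ if $s=0$. Given the data, $Z$ is centered and has variance at most one.

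**Theorem 1.** Under Assumptions 1 and 2,
$$R_{\rm NT}-R_{\rm KRR}=\frac{n}{Nd}\,\mathsf E+\frac{2s}{\sqrt N}\,Z,\tag{3}$$
where the following hold.

(a) $\mathsf E=O_{\mathbb P}(\tau^2)$ and $s=O_{\mathbb P}(\delta\tau^2)$. In particular, (2) holds.

(b) If $\delta\to0$, then
$$\mathsf E=\frac{v^2}{(\lambda+v)^2}\cdot\frac{|z|^2}{n}+o_{\mathbb P}(\tau^2).$$

(c) Given the data, the Kolmogorov distance between the law of $Z$ and $\mathcal N(0,1)$ is at most $O_{\mathbb P}(\delta\tau^4)/(s^2\sqrt N)$.

**Remark 1.** If the variables $z_1^2/\tau^2$ are uniformly integrable in $d$, one may replace $|z|^2/n$ by $\|f_>\|^2+\sigma_\varepsilon^2$. Part (b) identifies the first term of (3) with error $o_{\mathbb P}(\tau^2n/(Nd))$, however fast $N$ grows.

### 2.4 Lower bounds

**Theorem 2.** Let Assumptions 1 and 2 hold, together with one of the following conditions.

(a) Either $\delta\to0$, or $\ell=1$ and $n\asymp d$. Further, $\mu_{\ell-1}\mu_\ell\ne0$, and there are no polynomials $p_1,p_2$ with $(\sigma')^2=p_1\sigma'+p_2$ almost everywhere.

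(b) $d^{\ell+1/2}\ll n\ll d^{\ell+1}$ and $\mu_\ell\ne0$.

Then there are targets with $\|f_*\|=1$ such that, without noise,
$$\liminf_{d\to\infty}\ \mathbb P\Big(R_{\rm NT}-R_{\rm KRR}\ge c\Big(\frac n{Nd}+\frac\delta{\sqrt N}\Big)\Big)\ge\frac1{20}.$$
In case (b), one may take the parity $f_*(x)=\mathrm{sign}(x^{(1)}\cdots x^{(\ell+1)})$.

**Remark 2.** Every scaling allowed in (1) has a subsequence covered by (a). The last condition in (a) holds whenever $\sigma'$ is meromorphic on $\mathbb C$ and has a pole. Thus (a) applies to softplus, sigmoid and tanh with a generic offset. Case (b) includes ReLU for odd $\ell$.

The two terms in (2) balance at $N\asymp\min(n^4/d^{2\ell+2},\,d^{2\ell})$. At this width, the worst-case error changes its decay from $N^{-1}$ to $N^{-1/2}$.

### 2.5 Polynomial regression and the required width

The main theorem of [MZ22] also compares $R_{\rm KRR}$ with $R_{\rm PRR}$. This is the test error obtained when $K$ is truncated to harmonics of degree at most $\ell$ and the ridge parameter is $\lambda+v$. The bound proved there is $O_{\mathbb P}(\tau^2\sqrt{\delta_+(\log n)^C})$.

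**Corollary 3.** Let Assumptions 1 and 2 hold, with $\delta\to0$.

(a) $R_{\rm KRR}-R_{\rm PRR}=O_{\mathbb P}\big(\tau^2(\delta_++\delta_-\sqrt{\delta_+})\big)$.

(b) Suppose that $\mu_{\ell-1}\mu_\ell\ne0$, $f_*=Pf_*$, $\sigma_\varepsilon\asymp\tau$ and $\mathbb E\varepsilon_1^4\le C\sigma_\varepsilon^4$. Then $R_{\rm NT}/R_{\rm KRR}\to1$ in probability if and only if $Nd\gg\min(n^2/d^\ell,\,d^{\ell+1})$.

**Example: linear targets.** Let $d\ll n\lesssim d^{3/2}$, so that $R_{\rm KRR}\asymp\tau^2d/n$. Bound (1) shows that finite width is negligible for $N\gg(n/d)^3$, up to logarithms. The exact condition is $N\gg(n/d)^2$.

## 3 Related work

On **Q1**, bound (1) is the best result we know for this model. Wang and Zhu [WZ23] prove the analogous rate $\sqrt{n/N}$, up to logarithms, for scalar random features and nearly orthogonal data. For scalar random features, limits and deterministic equivalents of the test error appear in [MM22, MMM22, HLM24, DLM24]. For the NT model, [AP20] studies the test error when $n\asymp d\asymp N$, and [BP25] finds the limiting spectrum when $n\asymp Nd\asymp d^2$. These results do not yield (2), which concerns a difference that can be much smaller than either test error.

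On **Q2**, Geiger et al. [G+20] argued that the excess error of a wide network comes from the dependence of its predictor on the initialization. Theorem 1(b) makes this precise for the NT model. Kim [Kim26] studies finite-width corrections for frozen random features, and stresses the role of the covariance between the training and test kernels.

On **Q3**, the scale $\delta$ is the multiple-descent variance of kernel interpolation identified in [LRZ20].

Our proofs borrow several ideas. The splitting of the kernel matrix into a low-degree part and a multiple of the identity follows [GMMM21, MZ22]. The whitening and truncation argument and the second-moment calculations over neurons follow [MZ22]. The use of hypercontractivity follows [MMM22].

The improvement rests on two further steps. An exact identity preserves the cancellation between the training and test kernels. We then show that $u(w)$ and $b(w)$ are nearly orthogonal, which gains a factor $\sqrt\delta$ over the Cauchy–Schwarz inequality.

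## 4 Technical background

### 4.1 Spherical harmonics

We refer to [AH12] for the standard facts below. Let $P_k$ be the projection onto $V_k$. The dimension $D_k=\dim V_k$ increases with $k$, and $D_k\sim d^k/k!$ for fixed $k$. The kernel of $P_k$ is $D_kQ_k(\langle x,x'\rangle/d)$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. We write $\mathbf Q_k=(Q_k(\langle x_i,x_j\rangle/d))_{i,j\le n}$.

Let $\omega$ have the law of $\langle w,x\rangle$. The Funk–Hecke formula states that, for $Y\in V_k$,
$$\mathbb E_x[\chi(\langle w,x\rangle)Y(x)]=c_k(\chi)Y(\sqrt d\,w),\qquad c_k(\chi)=\mathbb E[\chi(\omega)Q_k(\omega/\sqrt d)],$$
and $\sum_kD_kc_k(\chi)^2=\mathbb E\chi(\omega)^2$.

Hypercontractivity [Bec92] states that $\|Y\|_{L^p}\le(p-1)^{k/2}\|Y\|$ for $Y\in V_k$ and $p\ge2$. Hence $P$ is bounded from $L^2$ to $L^p$, and by duality from $L^{4/3}$ to $L^2$, uniformly in $d$.

Laplace's formula reads $Q_k(t)=\mathbb E(t+i\vartheta\sqrt{1-t^2})^k$, where $\vartheta$ is a coordinate of a uniform point on $\mathbb S^{d-2}(1)$. The base has modulus at most one. Therefore, for fixed $m$,
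$$\sup_{k\ge m}|Q_k(t)|\le C(t^2+1/d)^{m/2}.\tag{4}$$

By the harmonic decomposition in [MZ22], $K(x,x')=\sum_k\gamma_kQ_k(\langle x,x'\rangle/d)$ and $t_k=\gamma_k/D_k$, where
$$\gamma_k=\frac{k+1}{2k+d}D_{k+1}c_{k+1}(\sigma')^2+\frac{k+d-3}{2k+d-4}D_{k-1}c_{k-1}(\sigma')^2 .$$
The second term is absent for $k=0$. Moreover, $\gamma_0\to0$, $\gamma_k\to\mu_{k-1}^2$ for $k\ge1$, and $\sum_k\gamma_k=\mathbb E\sigma'(\omega)^2\to\sum_k\mu_k^2$.

The density of $\omega$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. By Taylor expansion, $\mathbb Eg(\omega)$ has an asymptotic expansion in powers of $1/d$ for every fixed $g$ of polynomial growth. The polynomial $d^{k/2}Q_k(t/\sqrt d)$ has coefficients rational in $d$. Thus each $t_k$ and $\gamma_k$ has an expansion in integer powers of $1/d$. Using also $t_k\le C/D_{\ell+1}$ for $k>\ell$, we obtain
$$\min_{k\in\mathcal L}t_k\ge cd^{-\ell},\qquad\sup_{k\notin\mathcal L}t_k\le Cd^{-\ell-1},\qquad\gamma:=\sum_{k\notin\mathcal L}\gamma_k=v+O(1/d).\tag{5}$$

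### 4.2 Concentration inequalities

Let $U_1,\dots,U_n\in\mathbb R^M$ be i.i.d., with $\mathbb EU_1U_1^\top=I$ and $|U_1|^2=M$. Suppose that $\sup_{|a|=1}\mathbb E|\langle a,U_1\rangle|^p\le C_p$ for every $p$, and that $M\to\infty$ with $M\le n^C$. Then, with high probability,
$$\big\|(\langle U_i,U_j\rangle/M)_{i,j}-I\big\|\le C\sqrt{n/M}\quad\text{if }n\le CM,\tag{6}$$
$$\Big\|\frac1n\sum_iU_iU_i^\top-I\Big\|\le C\sqrt{M/n}\quad\text{if }n\ge2M.\tag{7}$$
Bound (6) is [GLPT17, Theorem 2.1], with sparsity $n$, threshold $t=\sqrt n$ and sufficiently large tail exponents. Bound (7) is [Tik18, Corollary 2], applied after multiplying the vectors by independent signs.

Let $Y_k$ be i.i.d. positive operators on a separable Hilbert space, with $\|Y_k\|\le R$, $\|\mathbb EY_k\|\le C$ and $\mathrm{Tr}\,\mathbb EY_k\le Cn$. Bernstein's inequality with intrinsic dimension ([Tro15, Theorem 7.3.1], [Min17]) gives
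$$\frac1N\sum_{k\le N}Y_k-\mathbb EY_1=O_{\mathbb P}\Big(\sqrt{\frac{R\log n}N}+\frac{R\log n}N\Big).\tag{8}$$

Write $\mathsf z_i=(x_i,z_i)$. For a Hilbert-valued kernel $h$ of fixed order $k$, orthogonality in the Hoeffding decomposition gives
$$\mathbb E\Big\|\sum_{i_1,\dots,i_k\text{ distinct}}h(\mathsf z_{i_1},\dots,\mathsf z_{i_k})\Big\|^2\le C\sum_{I\subseteq\{1,\dots,k\}}n^{2k-|I|}\,\mathbb E\big\|\mathbb E[h\mid\mathsf z_I]\big\|^2 .\tag{9}$$
Finally, for Hilbert-valued $F$ and $p\ge2$, symmetrization gives
$$\mathbb E\Big\|\sum_i\big(z_iF(x_i)-\mathbb Ez_1F(x_1)\big)\Big\|\le2\,\mathbb E\big[|z|\max_i\|F(x_i)\|\big]\le2\tau n^{1/2+1/p}\big(\mathbb E_x\|F(x)\|^p\big)^{1/p}.\tag{10}$$

## 5 Structure of the infinite-width estimator

By homogeneity, we take $\tau=1$. Passing to subsequences, we may assume that either $\delta_-\to0$ or $n\asymp d^\ell$. In the second case we replace $\ell$ by $\ell-1$. This preserves Assumption 2 and changes $\delta$ by a bounded factor, so it does not affect Theorem 1(a) or (c).

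In Sections 5 and 6 and the appendices, we therefore assume
$$\ell\ge0,\qquad n\ge c_0d,\qquad\delta_-\to0,\qquad\delta_+\le C.$$
If $\ell=0$, then $P=0$ and all low-degree terms below vanish.

### 5.1 Operators

Let $\mathcal H=L^2(\mathbb S^{d-1}(1);\mathbb R^d)$. For $F\in\mathcal H$, define $(SF)(x)=\langle\phi_x,F\rangle$ and $\Phi F=(SF)(X)$. Then $T=SS^*$ and $\mathbf K=\Phi\Phi^*$. Put
$$L=S\Phi^*G,\qquad\Pi=I-\Phi^*G\Phi .$$
We have $0\preceq\Pi\preceq I$, $\hat f=Ly$, $u=\Phi^*\alpha$, $\beta=L^*r$ and $b=\Pi S^*r$.

For one neuron $w$ and $a\in\mathbb R^d$, define
$$(S_wa)(x)=\langle\phi_x(w),a\rangle,\qquad A_wa=(S_wa)(X),\qquad B_w=S_w-LA_w .$$
Then $A_w^\top\alpha=u(w)$ and $B_w^*g=(\Pi S^*g)(w)$.

Let $\psi(x)\in\mathbb R^D$ list an orthonormal basis of harmonics for the range of $P$. We identify this range with $\mathbb R^D$. Note that $|\psi(x)|^2=D$. Let $\Psi$ have rows $\psi(x_i)^\top$, and let $\Gamma$ be the restriction of $T$ to $\mathbb R^D$.

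The high-degree feature is $\varphi_x=\phi_x-S^*\psi(x)$. It satisfies
$$\langle\varphi_x(w),a\rangle=(P^\perp S_wa)(x),\qquad\langle\varphi_x,F\rangle=(P^\perp SF)(x).$$
With $\Phi_>F=(P^\perp SF)(X)$, we have
$$\Phi^*=S^*\Psi^\top+\Phi_>^*,\qquad\mathbf K=\Psi\Gamma\Psi^\top+\mathbf K_>,\qquad\mathbf K_>=\Phi_>\Phi_>^*=\sum_{k\notin\mathcal L}\gamma_k\mathbf Q_k=:\gamma I+\Delta .$$

Put $q=S^*f_>$ and $\bar\lambda=\lambda+\gamma$. Orthogonality and (5) give
$$\mathbb E[z_1\psi(x_1)]=0,\qquad\mathbb E_x[\varphi_x(w)\psi(x)^\top]=0,\qquad\mathbb E[z_1\varphi_{x_1}]=q,\tag{11}$$
$$D+\|\Gamma^{-1}\|\le Cn\delta_-,\qquad\|P^\perp S\|^2+\|q\|^2\le C\delta_+/n.\tag{12}$$
By Hölder's inequality and hypercontractivity, for each fixed $p$ and all $w,a$,
$$\|S_wa\|_{L^p}+\|P^\perp S_wa\|_{L^p}\le C|a|/\sqrt d.\tag{13}$$
The quantity $|\varphi_x(w)|^2$ depends only on $\langle w,x\rangle$. Its mean is $\gamma$, and each of its moments is bounded by (13) and Minkowski's inequality.

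### 5.2 Four lemmas

**Lemma 4 (kernel matrix).** With high probability,
$$\|X\|^2\le Cn,\qquad\max_{i\ne j}|\langle x_i,x_j\rangle|\le\sqrt d\log d,\qquad\|\Psi^\top\Psi/n-I\|\le C\sqrt{\delta_-},$$
$$\|\Delta\|\le C\sqrt{\delta_+},\qquad\mathbf K_>\succeq cI .$$

*Proof.* The first two bounds are standard subgaussian estimates. Apply (7) to the vector of all harmonics of degree at most $\ell$. This gives the third bound, and also $\gamma_k\le\gamma_k\|\mathbf Q_k\|\le Cnt_k\le C\delta_+$ for $k\le\ell$, $k\notin\mathcal L$. For $\ell=0$, this last bound follows from $\|\mathbf Q_0\|=n$.

Fix a large $m$. Use (6) for $\ell<k\le m$, and use (4) entrywise for $k>m$. This yields
$$\|\mathbf Q_{\ell+1}-I\|\le C\sqrt{\delta_+},\qquad\sup_{k\ge\ell+2}\|\mathbf Q_k-I\|\le C\sqrt{\delta_+/d}.\tag{14}$$
Summing over $k$ bounds $\Delta$. If $\delta_+\to0$, the last claim follows from $\gamma\to v$. Otherwise it follows from $\mathbf K_>\succeq\sum_{k\ge\ell+2}\gamma_k\mathbf Q_k$, (14) and Assumption 2. ∎

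From now on, deterministic bounds are stated on this event. Moments over the data are computed without conditioning on it. Define
$$u_0=\bar\lambda^{-1}\Phi_>^*z,\qquad b_0=q+n^{-2}\Phi_>^*\Psi\Psi^\top z .$$

**Lemma 5 (kernel estimator).**

(a) $\|L-\Psi^\top/n\|\le C\sqrt{\delta/n}$, $\ \|P^\perp L\|\le C\sqrt{\delta_+/n}$, and $\|L\|+\|\Pi S^*\|\le C/\sqrt n$.

(b) With $e=Pr$,
$$e=-\frac{\Psi^\top z}n+O_{\mathbb P}(\delta),\qquad\alpha=\frac z{\bar\lambda}+O_{\mathbb P}(\sqrt{n\delta}),\qquad\beta=-\frac{\Psi\Psi^\top z}{n^2}+O_{\mathbb P}\Big(\frac\delta{\sqrt n}\Big).$$

(c) $u_0=O_{\mathbb P}(\sqrt n)$, $\ u-u_0=O_{\mathbb P}(\sqrt{n\delta})$, $\ b_0=O_{\mathbb P}(\sqrt{\delta/n})$, and $b-b_0=O_{\mathbb P}(\delta/\sqrt n)$.

*Proof.* **Part (a).** Put
$$H=\bar\lambda I+\Delta,\qquad\Omega=(\Gamma^{-1}+\Psi^\top H^{-1}\Psi)^{-1},\qquad J=H^{-1}\Psi\Omega .$$
By Lemma 4 and (12), we have $cI\preceq H\preceq CI$, $\|\Omega\|\le C/n$ and $\Omega=(\bar\lambda/n)(I+O(\sqrt\delta))$. Hence $J=\Psi/n+O(\sqrt{\delta/n})$. The Woodbury identity gives
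$$PL=\Gamma\Psi^\top G=J^\top,\qquad PS\Pi S^*P=\Gamma-\Gamma\Psi^\top G\Psi\Gamma=\Omega .$$
Also $P^\perp L=P^\perp S\Phi_>^*G$. The claims follow from (12) and $\Pi^2\preceq\Pi\preceq I$.

**Part (b).** By (11), $\mathbb E|\Psi^\top z|^2\le nD$. Next apply (9) to $h=z_1\langle\varphi_{x_1},\varphi_{x_2}\rangle\psi(x_2)$. Here $\mathbb E[h\mid\mathsf z_1]=0$, $\mathbb E[h\mid\mathsf z_2]=(Tf_>)(x_2)\psi(x_2)$ and $\mathbb E|h|^2\le CD\delta_+/n$. Since $\|Tf_>\|\le C\delta_+/n$, we get
$$\Psi^\top z=O_{\mathbb P}(n\sqrt{\delta_-}),\qquad\Psi^\top\Delta z=O_{\mathbb P}(n\sqrt{\delta_-\delta_+}).\tag{15}$$

From $y=\Psi Pf_*+z$ we obtain $e=\Omega\Gamma^{-1}Pf_*-\Omega\Psi^\top H^{-1}z$. The first term is $O(\delta_-)$. In the second, insert $H^{-1}=\bar\lambda^{-1}I-\bar\lambda^{-2}\Delta+O(\delta_+)$ and use (15). This proves the claim for $e$, and in particular $e=O_{\mathbb P}(\sqrt\delta)$.

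The claim for $\alpha$ follows from $H\alpha=z+\Psi e$.

Finally, $\beta=Je+Gg$, where $g=(Tf_>)(X)-\Phi_>S^*P^\perp\hat f$. Part (a) gives $P^\perp\hat f=O_{\mathbb P}(\sqrt{\delta_+})$. Thus $g=O_{\mathbb P}(\delta_+/\sqrt n)$, and the claim for $\beta$ follows.

**Part (c).** The bounds on $u_0$ and $b_0$ follow from Lemma 4, (12) and (15). Decompose
$$u=u_<+\Phi_>^*\alpha,\qquad b=b_<+q-S^*P^\perp\hat f-\Phi_>^*\beta,\tag{16}$$
where
$$u_<=S^*\Gamma^{-1}P\hat f,\qquad b_<=S^*(e-\Psi^\top\beta)=S^*\Gamma^{-1}(\Omega e-J^\top g).$$
Since $\|S^*\Gamma^{-1}\|^2=\|\Gamma^{-1}\|\le Cn\delta_-$,
$$u_<=O_{\mathbb P}(\sqrt{n\delta_-}),\qquad b_<=O_{\mathbb P}(\sqrt{\delta_-\delta/n}),\qquad S^*P^\perp\hat f=O_{\mathbb P}(\delta_+/\sqrt n).\tag{17}$$
Combining these bounds with part (b) completes the proof. ∎

The next lemma extends hypercontractivity from polynomials to the span of the sampled features. It is proved in Appendix A.

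**Lemma 6 (equivalence of moments).** On the event of Lemma 4, for every $F=\Phi^*a+S^*h$ with $a\in\mathbb R^n$ and $h\in L^2$,
$$\|F\|_8+\sqrt{d/n}\,\|A_wF(w)\|_4+\sqrt d\,\|B_wF(w)\|_4\le C\big(\|F\|+n^{-3}\|h\|\big).$$

The vectors $u,u_0,b,b_0,q$ and their differences have this form, with $h=O_{\mathbb P}(n)$. For them the last term is negligible compared with the bounds in (12) and Lemma 5(c), and we omit it.

The last lemma is proved in Appendix B.

**Lemma 7 (effect of one neuron).** We have $\|\xi\|_2=O_{\mathbb P}(\delta)$. If $\delta\to0$, then also
$$\mathbb E_w\|B_wu(w)\|^2=\frac nd\Big(\frac{v^2}{(\lambda+v)^2}\frac{|z|^2}n+o_{\mathbb P}(1)\Big).$$

## 6 Finite-width expansion: Proof of Theorem 1

Write $\eta=n/(Nd)$.

**Step 1: An exact identity.** We have $\mathbb E_w[B_wA_w^\top]=S\Phi^*-L\mathbf K=\lambda L$. Thus
$$M=\frac1N\sum_kB_{w_k}A_{w_k}^\top-\lambda L$$
is a centered average over the neurons. It satisfies
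$$M\alpha_N=\hat f_N-L(\mathbf K_N+\lambda I)\alpha_N=\hat f_N-\hat f.\tag{18}$$

**Step 2: Operator bounds.** Consider $\tilde B_w=(G^{1/2}A_w,\sqrt nB_w)$, which maps $\mathbb R^d$ to $\mathbb R^n\oplus L^2$. The diagonal blocks of $\mathbb E_w\tilde B_w\tilde B_w^*$ are $G^{1/2}\mathbf KG^{1/2}$ and $nS\Pi^2S^*$. By Lemma 5(a), this positive operator has norm at most $C$ and trace at most $Cn$.

On the set where $\max_i|\langle w,x_i\rangle|\le\log d$, we have $\|\tilde B_w\|^2\le(n/d)(\log d)^C$. The complement has probability at most $2ne^{-c(\log d)^2}$, and $\|\tilde B_w\|\le d^C$ everywhere. Hence the complement contributes $o(1)$, in expected norm, to the average of $\tilde B_{w_k}\tilde B_{w_k}^*$.

Apply (8) to the truncated operators. Since $C_0$ is large, their centered average is $o_{\mathbb P}(1)$. Reading off two blocks gives
$$G^{1/2}(\mathbf K_N-\mathbf K)G^{1/2}=o_{\mathbb P}(1),\qquad MG^{1/2}=o_{\mathbb P}(n^{-1/2}).\tag{19}$$
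In particular, $\mathbf K_N+\lambda I$ is invertible with high probability.

**Step 3: Replacing $\alpha_N$ by $\alpha$.** The vectors $(\mathbf K_N-\mathbf K)\alpha$ and $M^*r$ are the centered averages of $A_{w_k}u(w_k)$ and $A_{w_k}b(w_k)$, respectively. By Lemmas 5 and 6,
$$(\mathbf K_N-\mathbf K)\alpha=O_{\mathbb P}(\sqrt{n\eta}),\qquad M^*r=O_{\mathbb P}(\sqrt{\eta\delta/n}).$$
Let $\theta=G^{-1/2}(\alpha_N-\alpha)$. Since $(\mathbf K_N+\lambda I)(\alpha_N-\alpha)=-(\mathbf K_N-\mathbf K)\alpha$, the first bound in (19) gives $\theta=O_{\mathbb P}(\sqrt{n\eta})$. Therefore
$$M(\alpha_N-\alpha)=MG^{1/2}\theta=o_{\mathbb P}(\sqrt\eta),\qquad\langle r,M(\alpha_N-\alpha)\rangle=O_{\mathbb P}(\eta\sqrt\delta).$$

The function $M\alpha$ is the centered average of $Y(w_k)$, where $Y(w)=B_wu(w)$. Lemma 6 gives $\|Y\|_4=O_{\mathbb P}(\sqrt{n/d})$, so $M\alpha=O_{\mathbb P}(\sqrt\eta)$. Also $\langle r,Y(w)\rangle=\xi(w)$. By (18),
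$$R_{\rm NT}-R_{\rm KRR}=\|r-M\alpha_N\|^2-\|r\|^2=\frac{2s}{\sqrt N}Z+\|M\alpha\|^2+o_{\mathbb P}(\eta)+O_{\mathbb P}(\eta\sqrt\delta).\tag{20}$$
Since $s\le\|\xi\|_2$, Lemma 7 proves part (a).

**Step 4: The quadratic term.** Suppose $\delta\to0$, so that $n/d\to\infty$. Let $\mathcal C=\mathbb E_w[Y\otimes Y]$. For $\|g\|=1$, Lemmas 5 and 6 give
$$\langle g,\mathcal Cg\rangle\le\|\Pi S^*g\|_4^2\,\|u\|_4^2\le C\|u\|^2/n .$$
Hence $\|\mathbb E_wY\|^2\le\|\mathcal C\|=O_{\mathbb P}(1)$.

Given the data, $N\|M\alpha\|^2$ has mean $\|Y\|_2^2-\|\mathbb E_wY\|^2$. Separating the diagonal and off-diagonal terms shows that its variance is at most
$$C\|Y\|_4^4/N+2\|\mathcal C\|\,\|Y\|_2^2=o_{\mathbb P}(n^2/d^2).$$
Thus $\|M\alpha\|^2=\|Y\|_2^2/N+o_{\mathbb P}(\eta)$. Part (b) follows from Lemma 7 and (20).

**Step 5: Gaussian approximation.** Let $\bar\xi=\xi-\mathbb E_w\xi$. We have $\|\xi\|_4\le\|u\|_8\|b\|_8=O_{\mathbb P}(\sqrt\delta)$ and $\mathbb E_w|\bar\xi|^3\le s\|\bar\xi\|_4^2$. The Berry–Esseen theorem gives part (c). ∎

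## 7 Optimality: Proof of Theorem 2

We will show that $s\ge c\delta$ on an event that depends only on the data and has probability at least $e^{-1}-o(1)$. When $\delta\to0$, we will also have $|z|^2/n\to1$ on this event.

This suffices, as we check along subsequences.

- If $\delta\to0$ and $\delta/\sqrt N=o(\eta)$, then the first term of (3) dominates and is at least $c\eta$.
- If $\delta\to0$ and $\delta/\sqrt N\gtrsim\eta$, then $\delta\sqrt N\gtrsim n/d\to\infty$. By Theorem 1(c), $Z$ is conditionally asymptotically normal. The desired inequality holds when $Z\ge1$, and $e^{-1}\,\mathbb P(\mathcal N(0,1)\ge1)>1/20$.
- If $n\asymp d$, the same Gaussian approximation holds, and the first term of (3) is $O_{\mathbb P}(1/N)=o_{\mathbb P}(\delta/\sqrt N)$.

To bound $s$ from below, we use $|\mathbb E_w[h\xi]|\le s\|h\|_2$ for centered functions $h$.

### 7.1 Case (a)

**Step 1: The target.** Fix a subset $\mathcal U$ of the sphere with measure $1/n$. The functions $\sqrt n\,\mathbf 1_{\mathcal U}(x)\,\mathrm{sign}\sin(jx^{(1)})$ have norm one and tend weakly to zero as $j\to\infty$. Since $S^*$ is compact, one of them, which we call $f_*$, satisfies $\|S^*f_*\|\le n^{-2}$.

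With probability tending to $e^{-1}$, exactly one label is nonzero. We work on this event and call that label $y_1$. Then $\alpha_1=G_{11}y_1$ and $y_1\beta_1=\langle y,L^*r\rangle=\langle\hat f,r\rangle$. Consequently,
$$\alpha_1\beta_1=G_{11}\big(\langle u,S^*f_*\rangle-\|\hat f\|^2\big),\tag{21}$$
where $G_{11}\ge(\mathbf K_{11}+\lambda)^{-1}\ge c$ and $\langle u,S^*f_*\rangle=O(n^{-3/2})$.

**Step 2: $\|\hat f\|^2\ge c\delta$.** Suppose first that $\delta\to0$. By (12), $\|Pf_*\|\le Cn^{-3/2}$, so $z=y+O(1/n)$. Lemma 5(b) gives $\|P\hat f\|=\sqrt{D/n}+O_{\mathbb P}(\delta)$. Here $D\asymp d^\ell$, because $\mu_{\ell-1}\ne0$. We also have the identity
$$\|P_k\hat f\|^2=t_k\gamma_k\,\alpha^\top\mathbf Q_k\alpha.\tag{22}$$
For $k=\ell+1$, this is at least $c\delta_+$, by (14), Lemma 5(b) and $\mu_\ell\ne0$. The claim follows.

Suppose next that $n\asymp d$, and put $\mathbf K'=\gamma_0\mathbf Q_0+\gamma_1\mathbf Q_1$. Then $\|\mathbf K'\|\le C$, and $\mathbf K=\mathbf K'+vI+o(1)$ by (14). It follows that
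$$|\mathbf K'\alpha|\ge c|\mathbf K'y|-o(\sqrt n)\ge c\gamma_1\sqrt n-o(\sqrt n).$$
The vector $\mathbf K'\alpha$ lists the values of the affine part of $\hat f$ at the sample. Thus $|\mathbf K'\alpha|\le C\sqrt n\|\hat f\|$, and $\|\hat f\|\ge c$.

In both cases, (21) yields $|\alpha_1\beta_1|\ge c\delta$.

**Step 3: A test function.** Fix a large $m$. Let $h$ be the residual of the projection of $(\sigma')^2$ onto $\mathrm{span}\{t^j,t^j\sigma'(t):j\le m\}$, in $L^2$ of the law of $\omega$. Choose a basis of this span modulo equality almost everywhere. Its Gram matrix converges to an invertible Gaussian Gram matrix, so the coefficients of the projection converge. Hence $h$ has bounded moments, and the hypothesis on $\sigma'$ gives $\mathbb E[h(\sigma')^2]=\mathbb Eh^2\ge c$.

Expand $\mathbb E_w[h(\langle w,x_1\rangle)\xi(w)]$ using the definitions of $u$ and $b$. Each term contains a factor
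$$\mathbb E_w\big[h(\langle w,x_1\rangle)\,\sigma'(\langle w,x_i\rangle)\,\sigma'(\langle w,x'\rangle)\big],$$
where $x'$ is a sample point or an independent test point. Both $h$ and $h\sigma'$ are orthogonal to polynomials of degree at most $m$. By Lemma 8 in Appendix A, the factor is $O(d^{-m/4})$ unless $x_i=x'=x_1$. The test points that violate the near-orthogonality hypothesis of that lemma have superpolynomially small measure. Writing $|\cdot|_1$ for the $\ell_1$ norm, we obtain
$$\mathbb E_w[h(\langle w,x_1\rangle)\xi(w)]=-\alpha_1\beta_1\mathbb Eh^2+O\big(d^{-m/4}|\alpha|_1(|\beta|_1+\|r\|)\big).$$
For large $m$ the remainder is $o_{\mathbb P}(\delta)$, and so $s\ge c\delta$.

### 7.2 Case (b)

Now $\delta_-=o(\delta)$ and $\delta\sim\delta_+\to0$. Let $\mathsf m(x)=x^{(1)}\cdots x^{(\ell+1)}$ and $f_*=\mathrm{sign}\,\mathsf m$. By sign symmetry, the projection of $f_*$ onto degrees at most $\ell+1$ is $a\mathsf m$, with $a=\mathbb E|\mathsf m|/\mathbb E\mathsf m^2\asymp1$. In particular, $z=y$ and $|z_i|=1$. We take $h(w)=\mathrm{sign}(|w^{(1)}|-|w^{(d)}|)$ and estimate $\mathbb E_w[h\xi]=\langle hu,b\rangle$.

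**Step 1: The population term.** Since $\mu_\ell\ne0$, we have $\|q\|^2\asymp d^{-\ell-1}$ and $\|q-aS^*\mathsf m\|^2\le Cd^{-\ell-2}$. Each coordinate of $\mathsf m(x)x-|x|^2\nabla\mathsf m(x)/(d+2\ell)$ is harmonic of degree $\ell+2$. By the Funk–Hecke formula, $S^*\mathsf m$ is therefore a multiple of $\nabla\mathsf m(w)$, up to an error of squared norm $O(d^{-\ell-2})$. With independent standard Gaussians $g_1,g_2$,
$$\frac{\langle q,hq\rangle}{\|q\|^2}\to\frac\ell{\ell+1}\,\mathbb E\big[g_1^2\,\mathrm{sign}(|g_1|-|g_2|)\big]>0 .$$
Hence $n\langle q,hq\rangle\ge c\delta$.

**Step 2: The term $\langle hu,q\rangle$.** Let $g=P^\perp S(hq)$, so that $\|g\|\le C\delta/n$. By (16), (17), Lemma 5(b) and Chebyshev's inequality,
$$\langle hu,q\rangle=\langle\alpha,g(X)\rangle+o_{\mathbb P}(\delta)=\bar\lambda^{-1}\langle z,g(X)\rangle+o_{\mathbb P}(\delta)=\bar\lambda^{-1}n\langle q,hq\rangle+o_{\mathbb P}(\delta).$$

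**Step 3: The remainder.** By Lemma 5 and (15), both $\beta$ and $b-q$ are $o_{\mathbb P}(\sqrt{\delta/n})$. Put $\Sigma=S^*P^\perp S$. Then Lemma 5(c), (16) and (17) give
$$\langle hu,b-q\rangle=-\langle\alpha,\Phi_>\Sigma(hu_0)\rangle-\langle\beta,\Phi_>(hu_0)\rangle+o_{\mathbb P}(\delta).$$
Both inner products are $o_{\mathbb P}(\delta)$ once we show that $\Phi_>\mathsf M(hu_0)=O_{\mathbb P}(\sqrt{n\delta})$ for $\mathsf M=I$ and for $\mathsf M=d^{\ell+1}\Sigma$. These two operators have bounded norm.

The $j$-th coordinate of this vector is $\bar\lambda^{-1}\sum_iz_i\langle\mathsf M\varphi_{x_j},h\varphi_{x_i}\rangle$. Given $x_j$, the terms with $i\neq j$ are independent. Each has second moment $\|P^\perp S(h\mathsf M\varphi_{x_j})\|^2\le C\delta/n$. Their common mean is $(P^\perp S\mathsf M(hq))(x_j)$, which has $L^2$ norm at most $C\delta/n$. Their sum thus has second moment at most $C\delta$.

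The term $i=j$ is $z_j\mathbb E_w[h(w)\chi(\langle w,x_j\rangle)]$, where $\chi(\langle w,x\rangle)=\langle(\mathsf M\varphi_x)(w),\varphi_x(w)\rangle$ is well defined by rotation invariance. Lemma 6 gives $\mathbb E\chi(\omega)^2\le C$. Since $h$ is centered, the Funk–Hecke formula bounds the second moment of this term by $C/d\le C\delta$.

Summing over $j$ proves the required bound. Together, the three steps give $s\ge c\delta$ with high probability. ∎

## 8 Conclusions

Finite width affects NT regression through a systematic loss of order $n/(Nd)$ and a centered fluctuation of worst-case order $\delta/\sqrt N$. For a fixed ridge parameter, this determines the optimal error term in the comparison of [MZ22] between NT and kernel regression.

Some questions are not settled here. We keep the polylogarithmic factor in the overparametrization condition. At the critical scalings $n\asymp d^\ell$ we do not compute the limit of $\mathsf E$, and our lower bound there covers only $\ell=1$. For $n\lesssim d^{\ell+1/2}$, the lower bound uses a target concentrated on a small set, and $s$ may be smaller for light-tailed labels. We do not claim that Corollary 3(a) is optimal.

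## Appendix A. Equivalence of moments: Proof of Lemma 6

**Lemma 8.** Fix $m$. Suppose that $\mathbb Eg(\omega)^2\le C$ and that $g(\omega)$ is orthogonal to all polynomials in $\omega$ of degree at most $m$. Let $x'_0,\dots,x'_j\in\mathbb S^{d-1}(\sqrt d)$, with $j\le7$, have pairwise inner products at most $\sqrt d\log d$ in absolute value. Then, for every function $U$ of $(\langle w,x'_i\rangle)_{1\le i\le j}$,
$$\big|\mathbb E_w[g(\langle w,x'_0\rangle)U]\big|\le Cd^{-m/4}\|U\|_2 .$$

*Proof.* By the Funk–Hecke formula and (4), $\mathbb E_w[g(\langle w,x\rangle)g(\langle w,x'\rangle)]=\kappa(\langle x,x'\rangle/d)$, where
$$\kappa(t)=\sum_{k>m}D_kc_k(g)^2Q_k(t),\qquad|\kappa(t)|\le C(t^2+1/d)^{m/2}.$$
Let $O$ be Haar distributed among the orthogonal maps that fix $x'_1,\dots,x'_j$. Averaging over $O$ is an orthogonal projection that fixes $U$. The projection of $g(\langle\cdot,x'_0\rangle)$ has squared norm $\mathbb E_O\kappa(\langle x'_0,Ox'_0\rangle/d)$.

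Now $\langle x'_0,Ox'_0\rangle/d=\epsilon+(1-\epsilon)\vartheta$, where $0\le\epsilon\le C(\log d)^2/d$ and $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-j}$. The squared norm is therefore at most $Cd^{-m/2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 6.* Choose a large fixed $m$ with $d^{m/8}\ge n^4$. Let $g$ be the residual of $\sigma'$ after projection onto polynomials of degree at most $m$, under the law of $\omega$. By hypercontractivity, $g(\omega)$ has bounded moments. If $\sigma'$ is a polynomial, we enlarge $m$ so that $g=0$. Otherwise $\mathbb Eg(\omega)^2\to\sum_{k>m}\mu_k^2>0$.

Consider $W(w)=\sum_i\theta_ig(\langle w,x_i\rangle)$, and expand $\mathbb E_wW^8$. The terms in which no index appears exactly once contribute at most $C|\theta|^8$. By Lemma 8, the others contribute at most $Cd^{-m/4}|\theta|_1^8\le C|\theta|^8$. The same lemma gives
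$$\mathbb E_wW^2\ge\big(\mathbb Eg(\omega)^2-Cnd^{-m/4}\big)|\theta|^2 .$$
Hence $\|W\|_8\le C\|W\|_2$.

For a unit vector $\nu\in\mathbb R^d$, write $\langle\nu,F(w)\rangle=W_0(w)+W(w)+\rho(w)$. Here $W_0$ is a polynomial of degree at most $m$, $W$ has the form above, and
$$\rho(w)=\mathbb E_x\big[h(x)\langle\nu,x/\sqrt d\rangle\,g(\langle w,x\rangle)\big].$$
We have $\|\rho\|_\infty\le C\|h\|$, and the Funk–Hecke formula gives $\|\rho\|_2\le Cd^{-m/2}\|h\|$. Thus $\|\rho\|_8\le Cd^{-m/8}\|h\|$. Since $W_0$ and $W$ are orthogonal,
$$\|\langle\nu,F\rangle\|_8\le C\|\langle\nu,F\rangle\|_2+Cn^{-4}\|h\|.$$

Summing squares over an orthonormal basis bounds $\|F\|_8$. By the inequalities of Minkowski and Hölder,
$$\|A_wF(w)\|_4^2\le C\sum_i\|\langle x_i/\sqrt d,F\rangle\|_8^2\le C\frac{\|X\|^2}d\|F\|^2+Cn^{-7}\|h\|^2 .$$
The bound for $B_w=S_w-LA_w$ now follows from (13) and $\|L\|\le C/\sqrt n$. ∎

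## Appendix B. Effect of one neuron: Proof of Lemma 7

Put $k_w(x,x')=\langle\varphi_x(w),\varphi_{x'}(w)\rangle$, $\kappa_w(x)=k_w(x,x)$ and $\pi(x,x')=\langle\psi(x),\psi(x')\rangle$. Hypercontractivity gives $\mathbb E_x\pi(x,x')^4\le CD^2$. Together with (13), this implies that for all fixed $x',x''$,
$$\mathbb E_{w,x}\big[k_w(x',x)^2\pi(x,x'')^2\big]\le\frac{CD}d,\qquad\mathbb E_{w,x}\big[\langle q(w),\varphi_x(w)\rangle^2\pi(x,x'')^2\big]\le\frac{CD\|q\|^2}d.\tag{23}$$

We will also use
$$\sqrt{\delta/d}\le\delta d^{-1/4},\qquad\delta\ge cn^{-1/3}.\tag{24}$$
The first bound holds because $\delta\ge2\sqrt{\delta_-\delta_+}=2d^{-1/2}$. This also gives the second for $\ell\ge2$. For $\ell=1$, use $\delta\ge\delta_-^{2/3}\delta_+^{1/3}=n^{-1/3}$. For $\ell=0$, use $\delta\ge c_0$.

### B.1 The bound on $\xi$

In this subsection, functions of $w$ are measured in $\|\cdot\|_2$. By Lemmas 5(c) and 6,
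$$\|\xi-\langle u_0(w),b_0(w)\rangle\|_2\le\|u-u_0\|_4\|b\|_4+\|u_0\|_4\|b-b_0\|_4=O_{\mathbb P}(\delta).$$
It remains to bound
$$\bar\lambda\langle u_0(w),b_0(w)\rangle=\sum_iz_i\langle\varphi_{x_i}(w),q(w)\rangle+\frac1{n^2}\sum_{i,j,k}z_i\,k_w(x_i,x_j)\,\pi(x_j,x_k)\,z_k .$$

Fix $p\ge6$ with $n^{1/p}\le d^{1/4}$. The first sum has mean $n|q(w)|^2$, whose norm is $n\|q\|_4^2\le C\delta_+$. By (10), (13) and Minkowski's integral inequality, its centered part is
$$O_{\mathbb P}\big(n^{1/2+1/p}\|q\|/\sqrt d\big)=O_{\mathbb P}\big(n^{1/p}\sqrt{\delta/d}\big)=O_{\mathbb P}(\delta).$$

We split the triple sum, including its factor $n^{-2}$, into four parts.

**Terms with $j=k$.** Their sum is $Dn^{-2}\bar\lambda^2|u_0(w)|^2$. By Lemma 6, it is $O_{\mathbb P}(\delta_-)$.

**Terms with $i=k\ne j$.** Given $\mathsf z_i$, the variables $k_w(x_i,x_j)\pi(x_j,x_i)$, $j\ne i$, are independent, and they are centered by (11). By (23), this part has expected norm at most $Cn^{-1}\sqrt{nD/d}\le C\delta$.

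**Terms with $i,j,k$ distinct.** Apply (9) to $h=z_1k_w(x_1,x_2)\pi(x_2,x_3)z_3$. By (11), only $I=\{1,2,3\}$ and $I=\{2,3\}$ contribute. By (23), the second moment of this part is at most
$$Cn^{-4}\big(n^3D/d+n^4D\|q\|^2/d\big)\le C\delta/d\le C\delta^2 .$$

**Terms with $i=j\ne k$.** Let $h=z_1\kappa_w(x_1)\pi(x_1,x_2)z_2$. Then $\mathbb E[h\mid\mathsf z_1]=0$ and $\mathbb E[h\mid\mathsf z_2]=z_2F_w(x_2)$, where $F_w=P(f_>\kappa_w)$. The kernel $h-z_2F_w(x_2)$ is degenerate in both arguments. Since $|\pi|\le D$, its second moment is at most $CD^2$. By (9), it contributes $O_{\mathbb P}(D/n)$.

The remaining term, $(n-1)n^{-2}\sum_kz_kF_w(x_k)$, is centered. Hypercontractivity and Hölder's inequality give
$$\|F_w\|_{L^p}\le C\|f_>\kappa_w\|_{L^{4/3}}\le C .$$
By (10) and (24), this term is $O_{\mathbb P}(n^{-1/2+1/p})=O_{\mathbb P}(\delta)$.

This proves $\|\xi\|_2=O_{\mathbb P}(\delta)$.

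### B.2 The second moment of $B_wu(w)$

Suppose $\delta\to0$. We call a function of $w$ negligible if its norm $\|\cdot\|_2$ is $o_{\mathbb P}(\sqrt{n/d})$. By Lemmas 5 and 6, replacing $u$ by $u_0$ and then $L$ by $\Psi^\top/n$ changes $B_wu(w)$ by a negligible amount.

Next, $A_wa=\Psi PS_wa+(P^\perp S_wa)(X)$ and $\Psi^\top\Psi/n=I+o(1)$. Up to a negligible term, $B_wu(w)$ therefore equals
$$P^\perp S_wu_0(w)-\frac1{n\bar\lambda}\sum_{i,j}z_i\,k_w(x_i,x_j)\,\psi(x_j).$$

The diagonal part of the second term has Euclidean norm at most $Cn^{-1/2}(\sum_iz_i^2\kappa_w(x_i)^2)^{1/2}$. This is $O_{\mathbb P}(1)$ in $\|\cdot\|_2$, and hence negligible. By (9), (11) and (13), the off-diagonal part has second moment at most
$$Cn^{-2}\big(n^2D/d+n^3D\|q\|^2/d\big)\le C\delta_-n/d,$$
so it is negligible as well.

It remains to treat $P^\perp S_wu_0(w)$. By rotation invariance and (13),
$$d\,\|P^\perp S_wa\|^2=\nu_1|a|^2+\nu_2\langle a,w\rangle^2$$
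for bounded scalars $\nu_1,\nu_2$. Taking the trace gives $\nu_1+\nu_2/d=\gamma$, so $\nu_1\to v$.

The quantity $\mathbb E_w\langle\varphi_x(w),w\rangle^2$ does not depend on $x$, and so it is at most $C/d$ by (13). Hence
$$\mathbb E\,\mathbb E_w\langle u_0(w),w\rangle^2\le C\big(n/d+n^2\|q\|^2\big)=o(n).$$
Finally,
$$\|u_0\|^2=\frac{z^\top\mathbf K_>z}{\bar\lambda^2}=\frac{v|z|^2}{(\lambda+v)^2}+o_{\mathbb P}(n).$$
The last three displays prove the claim. ∎

## Appendix C. Proof of Corollary 3

We start from
$$R_{\rm KRR}=\|f_>\|^2+|e|^2-2\langle\alpha,(Tf_>)(X)\rangle+\|P^\perp\hat f\|^2 .\tag{25}$$

**Part (a).** The last two terms in (25) are $O_{\mathbb P}(\delta_+)$, by (12) and Lemma 5.

Denote the quantities for polynomial regression by primes. Its regularized kernel matrix is $\Psi\Gamma\Psi^\top+H'$. By (5) and the proof of Lemma 4,
$$H'=(\lambda+v)I+\sum_{k\le\ell,\ k\notin\mathcal L}\gamma_k\mathbf Q_k=\bar\lambda I+O(\delta_+).$$
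The eigenvalue bounds (12) also hold for the truncated kernel. The arguments of Lemma 5(a) and (25) therefore give
$$J'=\Psi/n+O(\sqrt{\delta/n}),\qquad R_{\rm PRR}=\|f_>\|^2+|e'|^2+O_{\mathbb P}(\delta_+).$$

The resolvent identity, Lemma 5(b) and (15) yield
$$e-e'=J'^\top(H-H')\alpha=\frac{\Psi^\top\Delta z}{n\bar\lambda}+O_{\mathbb P}(\sqrt{\delta\delta_+})=O_{\mathbb P}(\sqrt{\delta\delta_+}).$$
Since $e=O_{\mathbb P}(\sqrt\delta)$, we obtain $|e|^2-|e'|^2=O_{\mathbb P}(\delta\sqrt{\delta_+})$. This proves (a).

**Part (b).** Now $f_>=0$ and $z=\varepsilon$. We have $|\Psi^\top\varepsilon|^2=D|\varepsilon|^2+O_{\mathbb P}(n\sqrt D)$. Lemma 5(b) then gives $|e|^2=\sigma_\varepsilon^2D/n+o_{\mathbb P}(\delta)$.

We compute $\|P^\perp\hat f\|^2$ from (22). The degrees $k\ge\ell+2$ contribute $O_{\mathbb P}(\delta_+/d)$, and the degrees $k\le\ell$ outside $\mathcal L$ contribute $O_{\mathbb P}(\delta_+^2)$. Evaluating the term $k=\ell+1$ by (14) and Lemma 5(b), we find
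$$R_{\rm KRR}=\sigma_\varepsilon^2\Big(\frac Dn+\frac{(\ell+1)!\,\mu_\ell^4}{(\lambda+v)^2}\,\delta_+\Big)+o_{\mathbb P}(\delta).$$
The main term is of order $\delta$. By Theorem 1, $R_{\rm NT}/R_{\rm KRR}-1$ is the sum of a positive term of order $\eta/\delta$ and a term $O_{\mathbb P}(N^{-1/2})$. It tends to zero exactly when $Nd\gg n/\delta\asymp\min(n^2/d^\ell,\,d^{\ell+1})$. ∎
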